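# Relating Monotone Kolmogorov Arnold Networks to ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Every ReLU network can be rewritten as a piecewise linear Kolmogorov Arnold Network (KAN) (Schoots et al., 2025). We ask when all activation functions of the KAN can be chosen increasing. Up to a linear term, this is possible exactly when adjacent linear regions have coordinatewise comparable gradients. For strictly increasing functions on a box, the linear term can be dropped in dimension two and for generic networks with one hidden layer, but not in general. We also show that three monotone layers approximate every increasing $C^1$ function together with its gradient.

## 1 INTRODUCTION

A KAN is interpreted by reading its univariate activation functions one at a time (Liu et al., 2024). Schoots et al. (2025) convert ReLU networks into piecewise linear KANs for this purpose, and caution that KAN activations may have many pieces and need not be monotone. If every activation is increasing, then each edge has an unambiguous effect, and the monotonicity of the model is evident from its parts. This paper asks which ReLU networks can be converted into such a *monotone* KAN.

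It is not enough for the function to be increasing: no monotone KAN computes $\max(x_1,x_2)$. We prove that a piecewise linear function is a monotone KAN plus a linear term if and only if its gradients on adjacent regions are comparable. The same condition characterizes the differences of two ReLU networks with nonnegative weights (Section 4).

We then show that, on a box, the size of the required linear term is decided locally. For strictly increasing functions, this removes the term in dimension two, and for generic networks of any depth whose neurons are monotone functions of the input. In dimension three, a network with two neurons shows that the term cannot always be removed (Section 5).

These obstructions arise only where the gradient jumps. Monotone KANs with three layers approximate every increasing $C^1$ function in value and gradient, and three is optimal from dimension three on (Section 6).

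All KANs below have piecewise linear activations, and *increasing* means nondecreasing in each variable.

## 2 RELATED WORKS

Monotone KANs with spline activations were proposed by Polo-Molina et al. (2024) and Krasnov et al. (2026). Their feedforward counterparts combine nonnegative weights with convex and concave activations (Runje and Shankaranarayana, 2023). Sign-constrained networks are known to approximate increasing functions uniformly (Daniels and Velikova, 2010; Mikulincer and Reichman, 2022; Sartor et al., 2025). Those constructions use or imitate step functions and do not control gradients.

Without sign constraints, every piecewise linear function on $\mathbb R^n$ is a linear combination of maxima of $n+1$ affine functions (Wang and Sun, 2005), and two hidden ReLU layers suffice (Brunck et al., 2026; Zimmermann, 2026). Theorem 1 contains an order-constrained form of the first result.

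The closest work is that of Bakaev et al. (2025) on ReLU networks with nonnegative weights. Such networks are convex and have increasing gradients. They show that these conditions characterize the homogeneous increasing functions so computed in the plane, but not in dimension three. We are not aware of an earlier exact characterization for differences of such networks, or for monotone KANs.

Our proofs borrow several classical ideas. Lemma 2 is an identity of Brianchon–Gram type. The use of thin slices is inspired by slice functions in monotone circuit complexity (Berkowitz, 1982). The shifted grids of Section 6 go back to Kolmogorov (1957).

## 3 BACKGROUND

We write $t^+=\max(t,0)$, $t^-=\min(t,0)$ and $e(x)=x_1+\dots+x_n$. Vectors are compared coordinatewise. **Piecewise linear** functions are continuous with finitely many pieces. Such a function is *strictly increasing* if all its partial derivatives are positive on every linear region. The domain $\Omega$ is $\mathbb R^n$ or an open axis-parallel box.

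**Definition 1.** A *KAN layer* is a map $x\mapsto\big(\sum_p\phi^q_p(x_p)\big)_q$ with univariate *activations* $\phi_p^q$. A *KAN* is a composition of layers, and its *nodes* are the inputs and the output coordinates of the layers. It is *monotone* if all activations are increasing. We write $\mathcal M_L$ for the scalar functions computed by monotone KANs with $L$ layers, and $\mathcal M=\bigcup_L\mathcal M_L$.

The class $\mathcal M_L$ contains the increasing affine functions and is closed under nonnegative linear combinations. It is also closed under the reflection $z\mapsto -z(-\,\cdot)$, as we may reflect every activation. If $z\in\mathcal M_L$ and $\phi$ is an increasing activation, then $\phi\circ z\in\mathcal M_{L+1}$.

A **hyperplane arrangement** partitions $\mathbb R^n$ into relatively open *faces*. The full-dimensional faces are its *chambers*.

**Definition 2.** A piecewise linear function is *ordered* on $\Omega$ if, whenever two linear regions share a facet in $\Omega$, their gradients $g,g'$ satisfy $g\le g'$ or $g'\le g$.

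The jump $g-g'$ is normal to the facet. Hence $f$ is ordered if and only if some arrangement with nonnegative normals has $f$ affine on $D\cap\Omega$ for every chamber $D$.

A **chain maximum** of length $d+1$ is a function $\max(m_0,\dots,m_d)$, where the $m_i$ are affine and $\nabla m_0\le\dots\le\nabla m_d$.

The **Euler characteristic** $\chi$ is a linear functional on the span of the indicator functions of polyhedra. It takes the value $(-1)^k$ on every nonempty relatively open convex polyhedron of dimension $k$ (van den Dries, 1998, Chapter 4).

## 4 CONVERTING MONOTONE KANS TO RELU NETWORKS AND BACK

We first find a restriction that all monotone KANs obey. We then show that, up to a linear term, it is the only one.

### 4.1 From Monotone KANs to ReLU Networks

**Lemma 1.**

1. $\mathcal M$ consists of the functions computed by networks with nonnegative weights, arbitrary biases and the activations $t^+$ and $t^-$.
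2. Every function in $\mathcal M$ is ordered.
3. If $z\in\mathcal M_L$, then $Ke-z\in\mathcal M_L$ for all large $K$.

*Proof.* (1) Such a network is a monotone KAN. Conversely, an activation with breakpoints $b_1<\dots<b_k$ and slopes $a_0,\dots,a_k\ge0$ equals
$$\phi(b_1)+a_0(t-b_1)^-+\sum_{i=1}^{k-1}a_i\big(b_{i+1}-b_i+(t-b_{i+1})^-\big)^++a_k(t-b_k)^+ .$$

(2) Linear combinations of ordered functions are ordered. If $z$ is ordered and increasing, then so are $z^+$ and $z^-$: add to the arrangement the zero sets of the nonconstant affine pieces of $z$, which have nonnegative normals.

(3) Write $z=\sum_q\phi_q(z_q)$ and let $\Lambda$ bound the slopes of the $\phi_q$. Then
$$Ke-z=\sum_q\big(\Lambda z_q-\phi_q(z_q)\big)+\Big(Ke-\Lambda\sum_q z_q\Big).$$
The first sum lies in $\mathcal M_L$. So does the last term for large $K$, directly if $L=1$ and by induction otherwise. ∎

### 4.2 From ReLU Networks to Monotone KANs

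We start with two examples. The gradient of $\max(x_1,x_2)$ jumps by $(1,-1)$, so this function is not a monotone KAN, whatever linear term we add. On the other hand, a chain maximum can be written as
$$m_0+\Big(m_1-m_0+\big(m_2-m_1+\dots+(m_d-m_{d-1})^+\cdots\big)^+\Big)^+, \tag{1}$$
where all weights outside $m_0$ are nonnegative. We will decompose every ordered function into chain maxima, using one lemma to pass to local cones and a second to treat a single cone.

For a function $f$, let $[f]$ assign to $x$ the unit point mass at $f(x)$. An identity $[f]=\sum_j\epsilon_j[g_j]$ implies $\sum_j\epsilon_j=1$ and $f=\sum_j\epsilon_jg_j$. It remains true if we add a fixed function $z$ to every term, or take the maximum or minimum of every term with $z$. We also have
$$[\max(g,z)]+[\min(g,z)]=[g]+[z]. \tag{2}$$

Fix an arrangement and an open convex polyhedron $U$. Let $f$ be continuous on $U$ and equal to an affine function $m_D$ on $D\cap U$, for each chamber $D$ that meets $U$. For a face $F$ meeting $U$ and a point $x$ on no hyperplane, let $D(F,x)$ be the chamber adjacent to $F$ that is separated from $x$ by every hyperplane containing $F$. Put
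$$f_F(x)=m_{D(F,x)}(x).$$
The graph of $f_F$ is the tangent cone of the graph of $f$ over a point of $F\cap U$, reflected through its apex. Thus $f_F$ extends continuously to $\mathbb R^n$, and it is affine on the chambers of the hyperplanes containing $F$.

**Lemma 2.** On $U$ we have
$$[f]=\sum_{F\cap U\ne\emptyset}(-1)^{n-\dim F}\,[f_F].$$

*Proof.* By continuity it suffices to consider $x\in U$ on no hyperplane. Fix a chamber $D$. For the $k$ hyperplanes separating $D$ from $x$, let $H_1,\dots,H_k$ be the open sides containing $x$. Let $O$ be the intersection of $U$ with the open sides containing $x$ of all other hyperplanes.

The sets $F\cap U$ with $D(F,x)=D$ partition $O\setminus\bigcup_iH_i$. The sum of $(-1)^{\dim F}$ over these faces is therefore
$$\sum_{S\subseteq\{1,\dots,k\}}(-1)^{|S|}\,\chi\Big(O\cap\bigcap_{i\in S}H_i\Big)=(-1)^n\sum_S(-1)^{|S|},$$
since each set on the left is open, convex and contains $x$. This vanishes unless $k=0$, that is, unless $x\in D$, in which case it equals $(-1)^n$. ∎

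**Lemma 3.** Consider an arrangement whose hyperplanes have a common point and have nonnegative normals spanning a space $W$ of dimension $d$. Let $f$ be continuous on $\mathbb R^n$ and affine on the chambers. Then $[f]=\sum_j\epsilon_j[\mu_j]$ for integers $\epsilon_j$ and chain maxima $\mu_j$ of length at most $d+1$. The affine functions in these chains have gradients in the coset of $W$ that contains the gradients of $f$.

*Proof.* We use induction on $d$. For $d=0$ the function is affine. For $d\ge1$, translate and subtract an affine piece, so that the common point is $0$, $f(0)=0$, and all gradients lie in $W$. Let $\pi$ be the orthogonal projection onto $W$. For some $\Lambda$, the functions $|f|$ and $|f_F|$ are all bounded by $\Lambda|\pi x|$.

Choose a strictly positive combination $w$ of the normals that is orthogonal to no ray of the arrangement induced on $W$. For $w'\in W$, a face meets $\{w'\cdot x>0\}$ exactly when $w'$ is positive on one of the rays in its closure. Hence there is $\eta>0$ such that the set $\mathcal F_+$ of these faces is the same for all $w'\in W$ with $|w'-w|\le\eta$. By Lemma 2,
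$$[f]=\sum_{F\in\mathcal F_+}(-1)^{n-\dim F}[f_F]$$
on the union of these half-spaces, which is $\{w\cdot x>-\eta|\pi x|\}$.

Let $z(x)=-Kw\cdot x$ with $K\ge\Lambda/\eta$. Outside that union, $z$ is at least as large as $f$ and every $f_F$. Since the coefficients sum to $1$, we obtain on all of $\mathbb R^n$
$$[\max(f,z)]=\sum_{F\in\mathcal F_+}(-1)^{n-\dim F}[\max(f_F,z)].$$
Symmetrically, the same identity holds for $\min$, with the faces $\mathcal F_-$ that meet $\{w\cdot x<0\}$. By (2), $[f]$ is then an integer combination of $[z]$, $[f_F]$ and $[\max(f_F,z)]$, for $F\in\mathcal F_+\cup\mathcal F_-$.

None of these faces is the minimal face $W^\perp$. So the induction hypothesis expands each $[f_F]$ into chain maxima $\mu=\max(m_0,\dots,m_k)$ with $k<d$ and gradients in $W$, and it expands $[\max(f_F,z)]$ into the corresponding $[\max(z,\mu)]$.

The $\mu$ do not depend on $K$. Moreover, $w$ is positive in every coordinate in which some vector of $W$ is nonzero. For large $K$ we thus have $-Kw\le\nabla m_0$ for each $\mu$, and $\max(z,\mu)$ is a chain maximum. ∎

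**Theorem 1.** For a piecewise linear function $f$ on $\Omega$, the following are equivalent.

1. $f$ is ordered.
2. $f$ is an integer combination of chain maxima of length at most $n+1$.
3. $f$ is the difference of two ReLU networks with nonnegative weights, skip connections allowed.
4. $f+Ke$ is a monotone KAN for some $K$.

In (3) it suffices to use $n$ hidden layers, and in (4) it suffices to use $n+1$ layers.

*Proof.* If $f$ is ordered, apply Lemma 2 with $U=\Omega$ and then Lemma 3 to each $f_F$. This gives the second statement.

Given that statement, expand each chain maximum by equation (1), write each $m_0$ as a difference of increasing affine functions, and sort the terms by sign. This gives the third statement with $n$ hidden layers.

A network with nonnegative weights and $L$ hidden layers lies in $\mathcal M_{L+1}$, so the third statement implies the fourth by Lemma 1(3). The fourth implies the first by Lemma 1(2). ∎

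## 5 REMOVING THE LINEAR TERM

We now ask when an increasing ordered function admits $K=0$. We say that $f$ *converts* on $\Omega$ if it agrees with a monotone KAN on every compact box $Q\subset\Omega$.

### 5.1 Conversion Is Local

A monotone KAN cannot switch one local model off as the input grows and another takes over. We will instead cut $f$ into thin slices between level sets, and switch between models along each slice. The following estimate keeps each model near its own part of the slice.

**Lemma 4.** Let $f$ be piecewise linear or $C^1$ on a box $Q$, with $0<c\le\partial_pf\le\Lambda$ for all $p$. Put $C=3n+(3n+1)\Lambda/c$. If $x,y\in Q$ satisfy $f(x)\le f(y)+\Lambda\delta$ and $x_p\ge y_p-3\delta$ for all $p$, then $\|x-y\|_1\le C\delta$.

*Proof.* Passing from $y$ to $x$ through their coordinatewise minimum gives
$$\Lambda\delta\ge f(x)-f(y)\ge c\sum_p(x_p-y_p)^+-3n\Lambda\delta .$$
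The negative coordinates of $x-y$ contribute at most $3n\delta$ to its norm. ∎

**Theorem 2.** Let $f$ be piecewise linear on a compact box $Q$, and let $c>0$. Suppose that near each point of $Q$, the function $f-ce$ agrees with a member of $\mathcal M_L$. Then $f$ agrees on $Q$ with a member of $\mathcal M_{L+n+2}$.

*Proof.* The hypothesis gives $\partial_pf\ge c$, so Lemma 4 applies. By compactness, choose $\delta$ so small that $f-ce$ agrees with a member of $\mathcal M_L$ on each $\ell^1$-ball of radius $C\delta$ in $Q$. Put $\varepsilon=4^{-n}c$ and $s=\varepsilon\delta/2$.

For a cell $I=\prod_p[a_p,a_p+\delta]$ of the grid $(\delta\mathbb Z)^n$, let $I'$ be $I$ enlarged by $\delta/4$ on every side. Given $\tau\in\mathbb R$, define
$$b_p=\varepsilon\min(x_p-a_p,\;a_p+\delta-x_p),\qquad w_0=\tau,\qquad w_p=\min\big(w_{p-1},\,\tfrac12w_{p-1}+b_p\big),$$
and set $P_I(\tau,x)=w_n^+$.

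*Step 1: the $P_I$ split $\tau^+$.* We claim that for $\tau\le s$,
$$P_I(\tau,x)=0\ \text{ unless }\tau>0\text{ and }x\in I',\qquad\text{and}\qquad\sum_IP_I(\tau,x)=\tau^+. \tag{3}$$
If $w_n>0$, then $0<w_p\le\tau$ for all $p$. So $b_p>-s/2=-\varepsilon\delta/4$, which gives $x\in I'$.

In coordinate $p$, only the two intervals adjacent to a grid point nearest to $x_p$ can therefore contribute. Their values of $b_p$ are opposite, and
$$\min(w,\tfrac12w+b)^++\min(w,\tfrac12w-b)^+=w^+ .$$
Applying this in the coordinates $n,n-1,\dots,1$ proves (3).

*Step 2: the $P_I$ preserve monotone KANs.* Suppose $g-ce\in\mathcal M_L$, and take $w_0=g(x)$. We show by induction that $w_p-4^{-p}ce\in\mathcal M_{L+p}$.

Put $z=\frac12w_{p-1}+b_p$ and $z'=\frac12w_{p-1}-b_p$. The function $b_p$ is univariate with slopes $\pm\varepsilon$, so $4^{-p}ce\pm b_p\in\mathcal M_1$. Adding $\frac12(w_{p-1}-4^{1-p}ce)$ shows that $z-4^{-p}ce$ and $z'-4^{-p}ce$ lie in $\mathcal M_{L+p-1}$. The identity $w_p=z+(z')^-$ completes the induction. Hence $P_I(g(x),x)\in\mathcal M_{L+n+1}$.

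*Step 3: one slice.* Let $o$ be the lowest corner of $Q$, and fix $t\ge f(o)$. Call $I$ *relevant* if $I'$ contains a point $y\in Q$ with $t\le f(y)\le t+s$. For such a cell, choose $f_I\in ce+\mathcal M_L$ agreeing with $f$ on the ball of radius $C\delta$ around $y$ in $Q$, and put
$$g_I(x)=f_I(x)-t+K\sum_p(x_p-a_p+\delta/4)^- .$$
Then $g_I-ce\in\mathcal M_L$, and $g_I=f-t$ on $I'\cap Q$.

Let $x\in Q$ satisfy $f(x)\le t+s$. If $x_p\ge a_p-\delta$ for all $p$, then Lemma 4 gives $f_I(x)=f(x)$, so $g_I(x)\le s$. Otherwise the last term is at most $-3K\delta/4$, and again $g_I(x)\le s$ once $K$ is large.

By (3), we get $P_I(g_I(x),x)=P_I(f(x)-t,x)$ for relevant cells, and $P_I(f(x)-t,x)=0$ for all other cells. Hence
$$H_t(x)=\sum_{I\text{ relevant}}P_I(g_I(x),x)$$
equals $(f-t)^+$ wherever $f\le t+s$ on $Q$. By Step 2, $H_t\in\mathcal M_{L+n+1}$.

If $f(x)>t+s$, the segment from $o$ to $x$ contains a point where $f=t+s$. Since $H_t$ is increasing, $H_t(x)\ge s$. So $\min(H_t,s)=\min((f-t)^+,s)$ on all of $Q$.

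*Step 4: all slices.* With $t_j=f(o)+js$, we have $f=f(o)+\sum_{j=0}^J\min(H_{t_j},s)$ on $Q$ for large $J$. ∎

In particular, the infimum of the $K$ for which $f+Ke$ is a monotone KAN on $Q$ equals the supremum of the corresponding local infima.

### 5.2 The Gradients Around a Point

Let $G_y$ be the set of gradients of $f$ on the regions around $y$. A *floor* of $f$ at $y$ is a vector $\ell$ in the affine hull of $G_y$ such that $0\le\ell\le g$ for all $g\in G_y$.

**Proposition 1.** If $f$ is a monotone KAN near $y$, then it is ordered near $y$ and has a floor at $y$. The converse holds if the affine hull of $G_y$ has dimension at most two.

*Proof.* Let $W$ be the direction space of the affine hull, and let $\Gamma=W\cap\mathbb R^n_{\ge0}$.

Suppose that $f$ is a monotone KAN near $y$. It is ordered there by Lemma 1. Its derivatives along $W^\perp$ are constant near $y$, so $G_{y'}=G_y$ for all nearby $y'\in y+W^\perp$. Choose such a $y'$ generically. Then, near $y'$, every node is affine along $y+W^\perp$, and a node that is not constant along this flat is not at a breakpoint of any outgoing activation.

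We claim that each node $z$ has a vector $\ell_z\ge0$ such that all its gradients near $y'$ lie in $\ell_z+\Gamma$. This holds for the inputs and is preserved by sums. It remains to consider $\phi(z)$ for an activation $\phi$.

- If $\ell_z\in W$, then the gradients of $z$ lie in $\Gamma$. So do those of $\phi(z)$, and we take the vector $0$.
- If $\ell_z\notin W$, then $z$ is not constant along the flat. So $\phi$ is affine near $z(y')$, with some slope $a\ge0$, and we take $a\ell_z$.

For the output node, $\ell_z$ is a floor.

For the converse, put $y=0$ and let $h$ be the positively homogeneous function that equals $f(x)-f(0)-\ell\cdot x$ near $0$. Its gradients lie in $\Gamma$. Its jumps lie in $\pm\Gamma$ and span $W$, so the pointed cone $\Gamma$ is generated by a basis of $W$. If $\dim W\le1$, then $h$ is an increasing function of one increasing linear form, and we are done.

Otherwise $h(x)=g(a\cdot x,b\cdot x)$, where $a,b\ge0$ and $g$ is homogeneous, increasing and ordered on $\mathbb R^2$. Lines through $0$ with nonnegative normals miss the open positive quadrant, so $g$ is linear there. Checking each quadrant gives
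$$g(u,v)^+=g(u^+,v^-)^++g(u^-,v^+)^+ .$$
The function $\sigma\mapsto g(1,\sigma)^+$ on $(-\infty,0]$ is nonnegative and increasing. So there are $\sigma_0<\dots<\sigma_k=0$ such that it equals a constant $c_0\ge0$ up to $\sigma_0$ and has slope $c_j\ge0$ on $[\sigma_{j-1},\sigma_j]$. By homogeneity,
$$g(u^+,v^-)^+=c_0u^++\sum_{j=1}^kc_j\Big((\sigma_j-\sigma_{j-1})u^++(v^-+|\sigma_j|u^+)^-\Big)^+ ,$$
which lies in $\mathcal M$. The other summand is symmetric, so $g^+\in\mathcal M$. By reflection $g^-\in\mathcal M$, and hence $g=g^++g^-\in\mathcal M$. ∎

**Theorem 3.** A strictly increasing piecewise linear function of two variables converts if and only if it is ordered.

*Proof.* Necessity is Lemma 1(2). For sufficiency, let $c>0$ be the smallest partial derivative of $f$. The function $f-ce$ has a floor at every point: take $0$ if the affine hull of its gradients is the plane, and the least gradient otherwise. Now apply Proposition 1 and Theorem 2. ∎

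### 5.3 Generic ReLU Networks

The next result turns monotonicity of the neurons, as functions of the input, into monotonicity of every edge. The weights may have either sign. The first step of the proof is a standard transversality argument (compare Grigsby and Lindsey, 2022).

**Theorem 4.** Fix the weights of a ReLU network of any depth. For almost every choice of biases, the following holds whenever the output $f$ is strictly increasing on $\Omega$.

1. If each preactivation is increasing or decreasing near each of its zeros in $\Omega$, then $f$ converts.
2. If there is one hidden layer, then $f$ converts if and only if it is ordered.

*Proof.* Let $z_1,\dots,z_k$ be the preactivations vanishing at a point $y$, listed in layer order. Near $y$ we have
$$z_i=l_i\cdot(x-y)+\sum_{j<i}c_{ij}z_j^+ . \tag{4}$$
We first show that, for almost all biases, the $l_i$ are linearly independent at every $y$. Freeze the activation pattern at $y$, treating these $k$ neurons as inactive. Their preactivations become $Ax+B\beta$, where $\beta$ lists all biases and $A$ has rows $l_i$. The matrix $B$ has rank $k$, because the neurons' own biases give a unitriangular submatrix. If $A$ has smaller rank, then $Ay+B\beta=0$ confines $\beta$ to a proper subspace that does not depend on $y$. Only finitely many such subspaces occur, and we exclude them.

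(1) Extend the $z_i$ to $\mathbb R^n$ by (4). The map $(z_1,\dots,z_k)$ is onto $\mathbb R^k$, so every strict sign pattern occurs on an open set. Let $E_i$ be the span of the affine functions and $z_1^+,\dots,z_i^+$. We show by induction on $i$ that every increasing $h\in E_i$ lies in $\mathcal M$. This is clear for $i=0$.

Let $\zeta\in E_{i-1}$ be whichever of $\pm z_i$ is increasing. Modulo $E_{i-1}$ we have $z_i^+\equiv\zeta^+\equiv-\zeta^-$. Hence
$$h=h'+a\zeta^+\quad\text{or}\quad h=h'+a\zeta^-,\qquad a\ge0,\quad h'\in E_{i-1}.$$
The gradient of $h'$ depends only on the signs of $z_1,\dots,z_{i-1}$, and each such pattern occurs with either sign of $\zeta$. So every gradient of $h'$ is a gradient of $h$, and $h'$ is increasing. By induction $h',\zeta\in\mathcal M$, and so $h\in\mathcal M$.

Let $c>0$ be the smallest partial derivative of $f$. Near $y$, the function $f-ce$ agrees with an increasing member of $E_k$. Theorem 2 now applies.

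(2) Necessity is Lemma 1(2). For sufficiency, discard the neurons with outgoing weight zero. The remaining hyperplanes are distinct, so each one that meets $\Omega$ carries a nonzero jump proportional to the weight vector of its neuron. If $f$ is ordered, that vector is nonnegative or nonpositive, and (1) applies. ∎

### 5.4 Counterexamples in Dimension Three

Put $u=x_1+x_3$ and $v=x_2+x_3$, and consider
$$f=g(u,v)-x_3+\tfrac12e .$$
Where $\nabla g=(\alpha,\beta)$, we have $\nabla f=(\alpha+\frac12,\ \beta+\frac12,\ \alpha+\beta-\frac12)$. Suppose that $\alpha,\beta\ge0$ and $\alpha+\beta\ge1$ on every region. Then $f$ is strictly increasing.

Suppose also that $(1,0)$ and $(0,1)$ both occur around the origin. A floor there would have the same form, with $\alpha\le0$ and $\beta\le0$, and its third coordinate would be negative. By Proposition 1, $f$ does not convert.

**One hidden layer.** Take $g=u^++v^++(u+v-b)^-$. For every $b\ge0$, the function $f$ is ordered and strictly increasing. For $b>0$, at most two of the three planes pass through any point, so $f$ converts by the proof of Theorem 4. For $b=0$ it does not. Thus Theorem 3 fails in dimension three, and Theorem 4 needs generic biases.

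**Two hidden layers.** Take
$$g=v+3(u+v)^++2\big(2u+v-3(u+v)^+\big)^+ .$$
Its gradients are $(0,1)$, $(3,4)$, $(4,3)$ and $(1,0)$. The regions of $f$ are bounded by the planes $u+v=0$, $2u+v=0$ and $u+2v=0$, which have strictly positive normals. So $f$ is ordered and strictly increasing, but does not convert.

All three properties survive small perturbations of this two-neuron network with skip connections. For the last one, note that the four perturbed regions still meet along a line, and their gradients span a nearby plane. Floors are bounded, so floors for a sequence of vanishing perturbations would accumulate at a floor for $f$.

## 6 APPROXIMATING VALUES AND GRADIENTS

By Lemma 1, the gradient of a monotone KAN cannot uniformly approximate that of $\max(x_1,x_2)$. For $C^1$ targets, an approximate form of the slicing argument succeeds with three layers.

**Theorem 5.** Let $f$ be increasing and $C^1$ on $Q=[0,1]^n$. For every $\eta>0$ there is $h\in\mathcal M_3$ with $|h-f|\le\eta$ on $Q$ and $|\nabla h-\nabla f|\le\eta$ almost everywhere on $Q$.

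*Proof.* After adding a small multiple of $e$, we may assume $0<c\le\partial_pf\le\Lambda$. Implied constants depend only on $n$, $c$ and $\Lambda$. Fix a large integer $N$, and for $\delta>0$ put $\gamma=\delta/N$ and $s=c\gamma/4$.

Let $l_y$ be the tangent affine function of $f$ at $y$. Since $\nabla f$ is uniformly continuous, we can choose $\delta$ so that, for all $x,y\in Q$ with $\|x-y\|_1\le C\delta$,
$$|l_y(x)-f(x)|\le s/N,\qquad|\nabla l_y-\nabla f(x)|\le1/N .$$

We use the $N$ grids $(\delta\mathbb Z+r\gamma)^n$, $r=1,\dots,N$, and the levels $t\in(s/N)\mathbb Z$ with $f(\mathbf 0)-s\le t\le f(\mathbf 1)$. Fix a level $t$. For each cell $I=\prod_p[a_p,a_p+\delta]$ of these grids that contains a point $y\in Q$ with $|f(y)-t|\le2s$, choose such a point and put
$$z_I(x)=l_y(x)-t-c\sum_p\operatorname{dist}\big(x_p,[a_p+\gamma,\,a_p+\delta-\gamma]\big)+K\sum_p(x_p-a_p)^- .$$
This is a sum of increasing univariate functions, so $H_t=\frac1N\sum_Iz_I^+\in\mathcal M_2$.

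Let $x\in Q$ lie on no grid hyperplane and satisfy $f(x)\le t+2s$. We claim that $z_I(x)<0$ if $x\notin I$. When $x_p\ge a_p-\delta$ for all $p$, Lemma 4 gives $l_y(x)-t\le3s$, while the distance term subtracts at least $c\gamma=4s$. In the other case, the claim holds for large $K$.

So only the $N$ cells containing $x$ contribute to $H_t(x)$. Each of their terms $z_I^+$ has value at most $3s$ and gradient $O(1)$. For all but $2n$ of them, the distance term vanishes. Consequently, almost everywhere on $\{f\le t+2s\}$:

- $\nabla H_t=O(1)$;
- $H_t=0$ where $f-t<-s/N$;
- $H_t=f-t+O(s/N)$ and $\nabla H_t=\nabla f+O(1/N)$ where $f-t>s/N$.

By continuity, $H_t>s$ where $f=t+3s/2$. Every point with $f>t+2s$ lies above such a point, so $H_t>s$ there as well.

Now let $h=\frac1N\sum_t\min(H_t,s)\in\mathcal M_3$, and consider a generic $x\in Q$. The gradient of $\min(H_t,s)$ at $x$ is $\nabla f(x)+O(1/N)$ for the $N+O(1)$ levels with $s/N<f(x)-t<s-O(s/N)$. It is $O(1)$ for $O(1)$ further levels, and zero for the rest. Hence $\nabla h=\nabla f+O(1/N)$. Adding a constant so that $h(\mathbf 0)=f(\mathbf 0)$ and taking $N$ large finishes the proof. ∎

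The matching lower bound adapts the usual cancellation argument for threshold functions.

**Proposition 2.** For $n\ge3$, some smooth increasing function on $[0,1]^n$ is not a uniform limit of functions in $\mathcal M_2$.

*Proof.* By fixing the other variables we may take $n=3$. Let $S$ consist of the three cyclic shifts of $(0,\frac12,1)$, and let $S'$ consist of its other three permutations. A function $z\in\mathcal M_1$ has equal sums over $S$ and $S'$, so $\min_Sz\le\max_{S'}z$. For $h=\phi(z)$ with $\phi$ increasing, it follows that
$$h(\mathbf 1)-h(\mathbf 0)\le\sum_{x\in S}\big(h(\mathbf 1)-h(x)\big)+\sum_{x\in S'}\big(h(x)-h(\mathbf 0)\big).$$
This inequality passes to sums and limits, so it holds on the closure of $\mathcal M_2$.

Let $\theta$ be smooth and increasing, equal to $0$ on $(-\infty,-\frac12]$ and to $1$ on $[0,\infty)$. The increasing function
$$1-\prod_{y\in S}\Big(1-\prod_p\theta(x_p-y_p)\Big)$$
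equals $1$ on $S\cup\{\mathbf 1\}$ and $0$ on $S'\cup\{\mathbf 0\}$, so it violates the inequality. ∎

## 7 CONCLUSION

Whether a ReLU network is a monotone KAN up to a linear term can be read from its polyhedral complex, by comparing gradients across facets. For strictly increasing functions on boxes, the same test decides exact conversion in the plane and for generic networks with one hidden layer. From dimension three on, lower-dimensional faces impose further conditions. By Lemma 1, these results also apply to feedforward networks with nonnegative weights and the activations $t^+$ and $t^-$.

### 7.1 Limitations and Future Work

Theorem 1 is a complete characterization, but our description of the case $K=0$ is not. Theorem 2 reduces the infimal $K$ to a local quantity. We determine that quantity only where the gradients span at most two dimensions, and for the networks of Theorem 4. We also do not decide when the infimum is attained, which matters for functions with vanishing partial derivatives.

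Our constructions control depth, while their width can be exponential in $n$. It would be useful to know which small ReLU networks convert to small monotone KANs.
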